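\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{On the Monotonicity of the Archimedean Copula Entropy\\ Without the Supermodular Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is useful to know when a simple comparison of two dependence models determines which has the larger mutual information. For Archimedean copulas with completely monotone generators, Tenzer and Elidan showed that the quadrant order does so in dimension two. In higher dimensions they require infinitely many sign conditions on the generators. We prove that the bivariate order alone, even in an averaged form, suffices in all but finitely many dimensions: a gap $\delta$ in Kendall's tau forces an information gap of at least $\frac{e^2}{16}(d-1)\delta-\frac12\log d-\frac16$ in dimension $d$. We determine asymptotically the largest possible exceptional dimension, and show that every pattern of exceptions among $3,\dots,N$ occurs. In a fixed dimension, and for smooth families, we replace the sign conditions by one integral inequality and prove a converse.
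\end{abstract}

\section{Introduction}

Models for many interacting variables are often compared by how far each is from independence. The standard measure of this distance is the mutual information, which for $d$ continuous variables depends only on their copula $C$ \citep{Joe89}. If $C$ has density $c$, it equals the negative copula entropy
\[
-H(C)=\int_{[0,1]^d}c(\mathbf u)\log c(\mathbf u)\,d\mathbf u .
\]
This integral is seldom explicit, whereas rank correlations and orderings of bivariate margins are easy to handle. One would therefore like to rank the former using the latter.

\citet{TE16}, extending \citet{TE13}, proved that $-H$ increases along any family that has totally positive (TP2) densities and increases in the supermodular (SM) order. Their principal application is to Archimedean copulas with completely monotone generators $\psi_1,\psi_2$. For $d=2$ it is enough that the copulas be ordered pointwise, which is the positive quadrant dependence (PQD) order (their Theorem~3.1(b),(c)). For $d\ge3$ they assume that $\psi_1^{-1}\circ\psi_2$ has a completely monotone derivative (their Theorem~4.1(b)), which gives the SM order by a theorem of \citet{WH}. Further SM comparisons have since been found for factor models \citep{ARu} and Markov trees \citep{ARi}, and can be fed into the same argument. In another direction, \citet{BDDS} study the ordering of all $f$-divergences from independence, mainly in Gaussian and Bernoulli models.

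In this work we dispense with the SM order in the Archimedean case. Our main theorem assumes only an averaged form of the bivariate PQD order. It gives monotonicity in dimension two and in every dimension beyond an explicit threshold, with a gap that grows linearly in $d$. The key fact is that the information per coordinate is strictly monotone in the bivariate order. A second theorem covers any prescribed dimension for smooth families, under a hypothesis strictly weaker than that of Tenzer and Elidan. Both theorems apply to copulas that are not SM ordered, so they cannot be obtained from better SM comparisons. We also show that both are sharp. In particular, the bivariate theorem is false as it stands in each dimension $d\ge3$.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:fixed} the result for a fixed dimension. Sharpness is proved in Section~\ref{sec:sharp}. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

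\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. We write $h$ for differential entropy, $H$ also for the entropy of a discrete variable, $MI$ for mutual information and $KL$ for the Kullback--Leibler divergence. Their standard properties can be found in \citet{CT}. The letter $K$ denotes constants that may change from line to line.

\subsection{Archimedean Copulas}

Let $L_\infty$ be the class of completely monotone functions $\psi$ with $\psi(0)=1$ and $\psi(\infty)=0$. By Bernstein's theorem, $\psi(t)=\E e^{-tM}$ for a random variable $M>0$, the \emph{frailty}. For each $d\ge2$, $\psi$ generates the copula
\[
C(u_1,\dots,u_d)=\psi\big(\psi^{-1}(u_1)+\dots+\psi^{-1}(u_d)\big),
\]
and we write $I_d(\psi)=-H(C)\in[0,\infty]$. Put
\[
p_k(t)=(-1)^k\psi^{(k)}(t)=\E\,M^ke^{-tM}.
\]
Each $\log p_k$ is convex, by H\"older's inequality. Let $\xi_1,\xi_2,\dots$ be standard exponential variables, independent of each other and of $M$, and let $T_i=\xi_i/M$. Then $(T_1,\dots,T_d)$ has density $p_d(t_1+\dots+t_d)$, and $(\psi(T_1),\dots,\psi(T_d))$ has distribution $C$ \citep{MO}.

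Define $\lambda:(0,1)\to(0,1/e]$ by $\lambda(\psi(t))=tp_1(t)$. Kendall's tau of the bivariate copula is \citep{GM}
\begin{equation}\label{eq:tau}
\tau=1-4\int_0^1\lambda(u)\,du .
\end{equation}

\subsection{PQD, SM and Averaged Orderings}

Let $\psi_1,\psi_2\in L_\infty$ generate $C_1,C_2$, and put $f=\psi_1^{-1}\circ\psi_2$, an increasing bijection of $[0,\infty)$. The pair is \emph{PQD ordered} if $C_1\le C_2$ pointwise for $d=2$. This holds if and only if $f$ is subadditive \citep[Theorem~4.4.2]{Nelsen}. The pair is \emph{SM ordered} in dimension $d$ if every bounded supermodular function has at least as large a mean under $C_2$ as under $C_1$. The multivariate hypothesis of Tenzer and Elidan is $f\in L^*_\infty$, where $L_\infty^*$ is the class of increasing bijections of $[0,\infty)$ with completely monotone derivative.

\begin{definition}
We write $\psi_1\preceq\psi_2$ if
\begin{equation}\label{eq:avg}
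A(s):=2\int_0^sf(t)\,dt-sf(s)\ge0\qquad\text{for all }s>0 .
\end{equation}
\end{definition}

Integrating $f(s)\le f(t)+f(s-t)$ over $t\in[0,s]$ gives \eqref{eq:avg}. Hence
\[
f\in L^*_\infty\ \Longrightarrow\ \text{SM}\ \Longrightarrow\ \text{PQD}\ \Longrightarrow\ \psi_1\preceq\psi_2 .
\]
Up to the direction of the inequality, \eqref{eq:avg} is the property of being ``starshaped on the average'' of \citet{BO}, who also related it to superadditivity.

\section{Monotonicity Under a Bivariate Ordering}\label{sec:main}

Our central result compares two arbitrary generators. They need not belong to one family, and in a two-parameter family both parameters may change.

\begin{theorem}\label{thm:main}
Let $\psi_1,\psi_2\in L_\infty$ generate different copulas, and suppose that they are PQD ordered or, more generally, that $\psi_1\preceq\psi_2$. Put
\[
\Delta=\int_0^1\log\frac{\lambda_1(u)}{\lambda_2(u)}\,du .
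\]
Then the following hold, with $+\infty$ allowed as a value.
\begin{enumerate}
\item[(a)] $\Delta$ is well defined, and $\Delta\ge\frac{e^2}{16}(\tau_2-\tau_1)>0$.
\item[(b)] For every $d\ge2$,
\[
I_d(\psi_2)\ \ge\ I_d(\psi_1)+(d-1)\Delta-\tfrac12\log d-\tfrac16 .
\]
\item[(c)] $I_2(\psi_2)\ge I_2(\psi_1)$.
\end{enumerate}
In particular, the dimensions in which $I_d(\psi_2)<I_d(\psi_1)$ form a finite subset of $\{3,4,\dots\}$, bounded in terms of $\tau_2-\tau_1$ alone.
\end{theorem}

The inequality $\Delta\ge0$ is obvious if $\lambda_1\ge\lambda_2$ pointwise, which is the ordering of \citet{CFG}. That ordering says that $f(t)/t$ is nonincreasing, a stronger requirement than subadditivity.

The threshold in (b) grows as the two copulas approach each other. If the frailties vary smoothly, however, one threshold serves an entire family. Let $\mathrm{Hel}$ denote the $L^2$ distance between square roots of densities.

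\begin{corollary}\label{cor:family}
Let $\{\psi_\theta\}\subset L_\infty$ have frailties $M_\theta$ with $\E(\log M_\theta)^2\le K_0$. Suppose that for all $\theta<\theta'$,
\[
\psi_\theta\preceq\psi_{\theta'}\qquad\text{and}\qquad \mathrm{Hel}(M_\theta,M_{\theta'})\le K_0(\tau_{\theta'}-\tau_\theta).
\]
Then there is $d_0$, depending only on $K_0$, such that for all $d\ge d_0$ and $\theta<\theta'$,
\[
I_d(\psi_{\theta'})-I_d(\psi_\theta)\ge\tfrac25\,d\,(\tau_{\theta'}-\tau_\theta).
\]
\end{corollary}

The Hellinger condition holds, for instance, if the frailties form a smooth model with bounded Fisher information and $d\tau_\theta/d\theta$ is bounded away from zero.

\subsection{Proof for (a): The Gap per Coordinate}

Let $p_k$ refer to $\psi_1$, and let $q=-\psi_2'=p_1(f)f'$. At the point $u=\psi_2(t)$,
\begin{equation}\label{eq:lambdas}
\lambda_1=f\,p_1(f),\qquad \lambda_2=tf'\,p_1(f),\qquad \frac{\lambda_2}{\lambda_1}=\frac{tf'}{f},\qquad |du|=q\,dt .
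\end{equation}
Integration by parts gives $\int_0^sf=\int_0^stf'+A(s)$. Let $k$ be continuous and nonincreasing on $(0,\infty)$ with $k(\infty)=0$. Integrating the last identity against the positive measure $-dk$ gives, by Tonelli's theorem,
\begin{equation}\label{eq:weight}
\int_0^\infty kf\,dt=\int_0^\infty k\,tf'\,dt+\int_0^\infty A\,d(-k).
\end{equation}
We use two choices of $k$.

First take $k=q\,p_1(f)$, which is strictly decreasing. By \eqref{eq:lambdas}, the identity reads $\int\lambda_1=\int\lambda_2+\int A\,d(-k)$. If $A\equiv0$, then $f=tf'$, so $f$ is linear and the copulas coincide. Thus the last integral is positive, and $\tau_2>\tau_1$ by \eqref{eq:tau}.

Next, note that $y^2p_2(y)=\E(yM)^2e^{-yM}\le4/e^2$. Hence $1/y-\frac{e^2}{4}p_1(y)$ is nonincreasing in $y$. It tends to $0$ at infinity, so it is also nonnegative. We may therefore take
\[
k=q\cdot\Big(\frac1f-\frac{e^2}{4}p_1(f)\Big).
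\]
Now \eqref{eq:weight} and $A\ge0$ give
\[
1-\frac{e^2}{4}\int_0^1\lambda_1\ \ge\ \int_0^1\frac{\lambda_2}{\lambda_1}-\frac{e^2}{4}\int_0^1\lambda_2 .
\]
So $\lambda_2/\lambda_1$ is integrable and $\int_0^1(1-\lambda_2/\lambda_1)\ge\frac{e^2}{16}(\tau_2-\tau_1)$. Since $-\log x\ge1-x$, part (a) follows. \qed

\subsection{Proof for (b): Conditioning on the Frailty}

For $\psi\in L_\infty$ let $J_k(\psi)=MI(M;T_1,\dots,T_k)$. Put $\Gamma_k=\xi_1+\dots+\xi_k$ and $R_k=\Gamma_k/M$. The vector $(\xi_1,\dots,\xi_k)/\Gamma_k$ is independent of $(M,\Gamma_k)$, so
\begin{equation}\label{eq:J}
J_k=MI(M;R_k)=h(\log R_k)-h(\log\Gamma_k).
\end{equation}
Here $h(\log R_k)\in(-\infty,\infty]$, because $\log R_k$ has a bounded density. The density of $\log T_1$ at $\log t$ is $tp_1(t)$, whence $h(\log T_1)=-\int_0^1\log\lambda$ and
\begin{equation}\label{eq:Jgap}
J_1(\psi_2)=J_1(\psi_1)+\Delta .
\end{equation}

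With $\Psi$ the digamma function, $h(\log\Gamma_d)=\log\Gamma(d)+d-d\Psi(d)$. The classical bounds $\log\Gamma(d)\ge(d-\frac12)\log d-d+\frac12\log2\pi$ and $\Psi(d)\le\log d-\frac1{2d}$ show that this is at least $\frac12\log(2\pi e/d)$. By Stirling's series the difference tends to $0$. As $h(\log\Gamma_1)=1+\gamma$ and $1+\gamma-\frac12\log(2\pi e)=0.158\ldots$, the number $\kappa_d=h(\log\Gamma_1)-h(\log\Gamma_d)$ satisfies
\begin{equation}\label{eq:kappa}
\tfrac12\log d-K\le\kappa_d\le\tfrac12\log d+\tfrac16 .
\end{equation}
The term $\frac12\log d$ is the familiar cost of learning one parameter \citep{CB}. We need a bound that is uniform over the law of $M$.

\begin{lemma}\label{lem:sandwich}
For every $\psi\in L_\infty$ and $d\ge2$,
\[
I_d+J_d=dJ_1\qquad\text{and}\qquad(d-1)J_1-\kappa_d\le I_d\le(d-1)J_1 .
\]
\end{lemma}

\begin{proof}
Consider the divergence of the law of $(M,T_1,\dots,T_d)$ from the product of its one-dimensional margins. By the chain rule it equals $dJ_1$ if we condition on $M$, and $I_d+J_d$ if we condition on $(T_1,\dots,T_d)$. This is the identity.

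The summands in $\log T_1=\log R_d+\log(\xi_1/\Gamma_d)$ are independent, so $h(\log R_d)\le h(\log T_1)$. Thus $J_1\le J_d\le J_1+\kappa_d$, which proves the inequalities when $J_1<\infty$.

If $J_1=\infty$, let $N_i=\lfloor\log T_i\rfloor$. Then $H(N_1)\ge h(\log T_1)=\infty$. On the other hand $H(N_1\mid N_2)\le H(N_1-N_2)<\infty$, because $|N_1-N_2|\le1+|\log(\xi_1/\xi_2)|$ has finite mean. Hence $I_d\ge MI(N_1;N_2)=\infty$.
\end{proof}

Apply the lower bound to $\psi_2$ and the upper bound to $\psi_1$. Together with \eqref{eq:Jgap} and \eqref{eq:kappa}, this proves (b). \qed

\subsection{Proof for (c): Dimension Two}

We follow the cross-entropy argument of \citet{TE16}, and show that it needs only \eqref{eq:avg}. By Lemma~\ref{lem:sandwich} and \eqref{eq:Jgap} we may assume $J_1(\psi_1)<\infty$. Let $Y_j=\psi_1^{-1}(U_j)$, and let $\E_i$ denote expectation when $(U_1,U_2)\sim C_i$. Put $g=f^{-1}$. The joint survival function of $(Y_1,Y_2)$ is $\psi_1(y_1+y_2)$ under $C_1$ and $\psi_2(g(y_1)+g(y_2))$ under $C_2$.

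For $b=f(s)$ we have $\int_0^sf+\int_0^bg=sb$, so \eqref{eq:avg} says $\frac2b\int_0^bg\le g(b)$. As $\psi_2$ is convex and decreasing,
\[
\frac1b\int_0^b\psi_2\big(g(y)+g(b-y)\big)\,dy\ \ge\ \psi_2\Big(\frac2b\int_0^bg\Big)\ \ge\ \psi_1(b).
\]
Now $(b-Y_1-Y_2)_+=\int_0^b\mathbf 1\{Y_1\le y,\,Y_2\le b-y\}\,dy$, and the margins are the same under both copulas. Therefore
\begin{equation}\label{eq:stoploss}
\E_2(b-Y_1-Y_2)_+\ge\E_1(b-Y_1-Y_2)_+\qquad\text{for all }b>0 .
\end{equation}

Let $p_k$ refer to $\psi_1$, and put $G=\log p_2$ and $\ell(y)=\log\big(p_2(2y)/p_1(y)^2\big)$. The density $c_1$ of $C_1$ satisfies $\log c_1(U_1,U_2)=\frac12\ell(Y_1)+\frac12\ell(Y_2)-B$, where
\begin{align*}
B&=\tfrac12G(2Y_1)+\tfrac12G(2Y_2)-G(Y_1+Y_2)\\
&=\int_0^\infty G''(b)\big[\tfrac12(b-2Y_1)_++\tfrac12(b-2Y_2)_+-(b-Y_1-Y_2)_+\big]\,db .
\end{align*}
Both factors of the integrand are nonnegative, so \eqref{eq:stoploss} gives $\E_2B\le\E_1B$. From $y^2p_2(2y)=\E(yMe^{-yM})^2$ we get $0\le\ell(y)\le-2\log(yp_1(y))$. Thus $\ell(Y_j)$ is integrable, with the same mean under both copulas, and $\E_2\log c_1$ is finite and at least $\E_1\log c_1$. Finally,
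\[
I_2(\psi_2)=KL(c_2\|c_1)+\E_2\log c_1\ge I_2(\psi_1).
\]
This proves (c). \qed

\subsection{Proof of Corollary~\ref{cor:family}}

Let $\rho,\tilde\rho$ be the densities of $\log(R_d/d)$ under $\theta,\theta'$. They are bounded by $d^de^{-d}/\Gamma(d)\le\sqrt d$. Their second moments are bounded in terms of $K_0$, so their entropies are finite, and $\int\sqrt{\rho+\tilde\rho}\le K$ by Cauchy--Schwarz with the weight $1+x^2$. The mean value theorem for $s\mapsto s^2\log s^2$ gives
\[
|a\log a-b\log b|\le Kd^{1/4}\,|\sqrt a-\sqrt b|\,(a+b)^{1/4},\qquad a,b\in[0,\sqrt d].
\]
By \eqref{eq:J}, Cauchy--Schwarz and data processing,
\[
|J_d(\psi_{\theta'})-J_d(\psi_\theta)|\le Kd^{1/4}\big\|\sqrt\rho-\sqrt{\tilde\rho}\big\|_2\le Kd^{1/4}\,\mathrm{Hel}(M_\theta,M_{\theta'}).
\]
The identity in Lemma~\ref{lem:sandwich} and part (a) now yield
\[
I_d(\psi_{\theta'})-I_d(\psi_\theta)\ge\Big(\frac{e^2}{16}d-Kd^{1/4}\Big)(\tau_{\theta'}-\tau_\theta),
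\]
with $K$ depending only on $K_0$. Since $e^2/16>2/5$, we are done. \qed

\section{Monotonicity in a Fixed Dimension}\label{sec:fixed}

We next treat the dimensions below the threshold. Let $\{\psi_\theta\}\subset L_\infty$ be indexed by a compact interval, with $\psi_\theta(t)$ jointly $C^\infty$ for $t>0$. Its \emph{velocity} is
\[
w_\theta(t)=\frac{\partial_\theta\psi_\theta(t)}{\psi_\theta'(t)}=\frac{\partial}{\partial\varepsilon}\Big|_{\varepsilon=0}\psi_\theta^{-1}\circ\psi_{\theta+\varepsilon}(t).
\]
With $t_j=\psi_\theta^{-1}(u_j)$, the chain rule gives
\begin{equation}\label{eq:dC}
\partial_\theta C_\theta(u_1,u_2)=p_1(t_1+t_2)\big[w_\theta(t_1)+w_\theta(t_2)-w_\theta(t_1+t_2)\big].
\end{equation}
So the family is PQD increasing exactly when every $w_\theta$ is subadditive.

\begin{definition}
A smooth function $w$ on $(0,\infty)$ is \emph{tame} if, for each $k\ge0$, $|t^{k-1}w^{(k)}(t)|$ is bounded by a polynomial in $|\log t|$. The family is \emph{regular} if, uniformly in $\theta$, $w_\theta$ is tame and $t|\psi_\theta'(t)|\le K\min(t,1/t)^\alpha$ for some $\alpha>0$.
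\end{definition}

For instance, the Clayton and Gumbel families have velocities $-\theta^{-1}(1+t)\log(1+t)$ and $-\theta^{-1}t\log t$, and are regular on compact subintervals of $(0,\infty)$ and $[1,\infty)$ respectively. Define
\begin{equation}\label{eq:A1}
\A_dv(b)=\frac{(-1)^{d-1}}{(d-1)!}\int_0^b(b-t)\,t^{d-1}v^{(d)}(t)\,dt .
\end{equation}

\begin{theorem}\label{thm:fixed}
Let $\{\psi_\theta\}$ be regular and $d\ge2$. If $\A_dw_\theta(b)\ge0$ for all $\theta$ and $b>0$, then $I_k(\psi_\theta)$ is nondecreasing in $\theta$ for every $2\le k\le d$.
\end{theorem}

The $L^*_\infty$ condition of Tenzer and Elidan implies $(-1)^{k-1}w_\theta^{(k)}\ge0$ everywhere and for all $k\ge2$. Theorem~\ref{thm:fixed} uses only $k=d$, and only on average.

We apply $\A_d$ only to functions for which every $t^kv^{(k)}(t)$, $k\ge0$, is $O(t^a)$ at $0$ for some $a>0$. For these, with $\Omega(t)=t^{-2}\int_0^tv$,
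\begin{equation}\label{eq:A2}
\A_dv(b)=d\int_0^bv+\sum_{k=1}^{d-1}\frac{(d-k)(-b)^k}{k!}v^{(k-1)}(b)=\frac{(-1)^{d-1}b^{d+1}}{(d-1)!}\,\Omega^{(d-1)}(b).
\end{equation}
Indeed, the middle expression has first derivative $\sum_{k=0}^{d-1}(-b)^kv^{(k)}(b)/k!$ and second derivative $(-b)^{d-1}v^{(d)}(b)/(d-1)!$, which gives the first equality. The second is Leibniz's rule. In particular,
\begin{equation}\label{eq:vanish}
\A_dv(b)=d\int_0^bv\qquad\text{if }v(b)=\dots=v^{(d-2)}(b)=0 .
\end{equation}

\subsection{Proof: The Derivative of the Entropy}

We drop the subscript $\theta$ where convenient.

\begin{lemma}\label{lem:deriv}
For a regular family, put $G=\log p_d$ and
\[
F_j(b)=\frac1{j!}\A_d\big[(b-\cdot)^jw\big](b),\qquad \Lambda(b)=\sum_{j=0}^{d-2}p_{j+1}(b)F_j(b).
\]
Then $\displaystyle\frac{d}{d\theta}I_d(\psi_\theta)=\int_0^\infty G''(b)\Lambda(b)\,db$.
\end{lemma}

\begin{proof}
We first compute, and then justify the operations. We have
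\[
I_d=\int_0^\infty\frac{t^{d-1}}{(d-1)!}\,p_d\log p_d\,dt-d\int_0^\infty p_1\log p_1\,dt .
\]
Let $v=p_1w=-\partial_\theta\psi$, so that $\partial_\theta p_k=(-1)^{k-1}v^{(k)}$. Differentiating and integrating by parts,
\begin{align}
\partial_\theta I_d&=\int(\A_dv)''(G+1)-d\int v'(\log p_1+1)\notag\\
&=-\int(\A_dv)'G'-d\int wp_2 .\label{eq:first}
\end{align}
Let $P_b(t)=\sum_{j=0}^{d-2}p_{j+1}(b)(b-t)^j/j!$ be the Taylor polynomial of $p_1$ at $b$. Then $\Lambda(b)=\A_d[P_bw](b)$, and \eqref{eq:vanish} gives
\[
Q(b):=\A_dv(b)-\Lambda(b)=d\int_0^b(p_1-P_b)\,w\,dt .
\]
Since $\partial_bP_b(t)=-p_d(b)(b-t)^{d-2}/(d-2)!$ and $p_dG'=-p_{d+1}$,
\[
\int Q'G'=-d\int_0^\infty w(t)\int_t^\infty p_{d+1}(b)\frac{(b-t)^{d-2}}{(d-2)!}\,db\,dt=-d\int wp_2 .
\]
So \eqref{eq:first} equals $-\int\Lambda'G'=\int\Lambda G''$.

For the justification, put $a_k=t^kp_k(t)=\E(tM)^ke^{-tM}$, a bounded function. If $j,k\ge1$, $0<\beta<1$ and $k\beta\le j$, then $x^je^{-x}\le K(x^ke^{-x})^\beta$, so $a_j\le Ka_k^\beta$ by Jensen's inequality. In particular, for all $j\ge1$,
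\[
a_j\le Ka_1^{1/2},\qquad a_j\le Ka_d^{1/(2d)},\qquad a_{d+1}+a_{d+2}\le Ka_d^{1-1/(4d)} .
\]
Hence each of $t|G'|=a_{d+1}/a_d$, $t^2G''\le a_{d+2}/a_d$, $|\log a_d|$ and $|\log a_1|$ is at most $Ka_j^{-1/2}$. By tameness and \eqref{eq:A2}, each of $t^kv^{(k)}$, $\Lambda/t$, $Q'$ and $twp_2$ is bounded by a finite sum of functions $a_j$, $j\ge1$, times a polynomial in $|\log t|$. Consequently every boundary term above, and $t$ times every integrand of a single integral, is $O(\min(t,1/t)^{\alpha/5})$ uniformly in $\theta$. This justifies the differentiation, the integrations by parts and the use of Fubini's theorem.
\end{proof}

\begin{lemma}\label{lem:positive}
Let $w$ be tame with $\A_dw\ge0$. Then $\A_kw\ge0$ for $2\le k\le d$, and $F_j\ge0$ for $0\le j\le d-2$.
\end{lemma}

\begin{proof}
Let $\Omega=t^{-2}\int_0^tw$. By tameness, $\Omega^{(k)}(\infty)=0$ for $k\ge1$. By \eqref{eq:A2}, $(-1)^{d-1}\Omega^{(d-1)}\ge0$. Integrating from infinity gives $(-1)^k\Omega^{(k)}\ge0$ for $1\le k\le d-1$, which is the first claim.

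For the second, $F_0\ge0$ is the hypothesis. Let $1\le j\le d-2$, and rescale so that $b=1$. Taylor's formula on $(0,1]$ gives
\[
\Omega(t)=\sum_{k=0}^{d-2}\omega_k(1-t)^k+\rho(t),
\]
where $\omega_k\ge0$ for $k\ge1$, and $\rho\ge0$ has a zero of order at least $d-1$ at $1$. Since $w=(t^2\Omega)'$, it suffices to evaluate $\A_dv(1)$ for $v=(1-t)^j(t^2z)'$, where $z$ is $\rho$ or $(1-t)^k$.
\begin{itemize}
\item If $z=(1-t)^k$ and $j+k\le d-2$, then $v$ is a polynomial of degree below $d$, so $\A_dv(1)=0$. This includes $k=0$.
\item If $z=(1-t)^k$ and $j+k=d-1$, then $(-1)^{d-1}v^{(d)}=(k+2)\,d!$, so $\A_dv(1)>0$ by \eqref{eq:A1}.
\item In the remaining cases $v$ has a zero of order at least $d-1$ at $1$. By \eqref{eq:vanish} and integration by parts, $\A_dv(1)=dj\int_0^1(1-t)^{j-1}t^2z\,dt\ge0$. \qedhere
\end{itemize}
\end{proof}

Since $G''\ge0$, the two lemmas, applied in each dimension $k\le d$, prove Theorem~\ref{thm:fixed}. \qed

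\section{Sharpness}\label{sec:sharp}

Let $d^*(\delta)$ be the largest $d$ such that $I_d(\psi_2)<I_d(\psi_1)$ for some PQD ordered pair in $L_\infty$ with $\Delta\ge\delta$. Let $\mathcal E$ be the linear span of the functions $1-e^{-jt}$, $j=1,2,\dots$

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] As $\delta\to0$, $\ d^*(\delta)\sim\dfrac{\log(1/\delta)}{2\delta}$.
\item[(b)] Let $w\in\mathcal E$ satisfy $\A_dw(b)<0$ for some $b>0$. For all small $\varepsilon>0$ there is a regular family on $[0,1]$ along which $I_d$ strictly decreases and whose velocity satisfies, uniformly in $\theta$ and $t$,
\begin{equation}\label{eq:close}
w_\theta=\varepsilon(w+r_\theta),\qquad r_\theta^{(k)}(t)=O(\varepsilon e^{-t})\quad\text{for each }k\ge0 .
\end{equation}
\item[(c)] For every $N\ge3$ and $S\subseteq\{3,\dots,N\}$ there is a regular PQD increasing family along which $I_d$ strictly decreases for $d\in S$ and strictly increases for all other $d\in\{2,\dots,N\}$.
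\end{enumerate}
\end{theorem}

Part (a) says that the threshold given by Theorem~\ref{thm:main}(b) is asymptotically exact, including its constant. Part (b) is a converse to Theorem~\ref{thm:fixed} for velocities in $\mathcal E$. Part (c) shows that exceptional dimensions cannot be excluded from Theorem~\ref{thm:main}.

\subsection{Proof for (a): A Lattice Frailty}

By Theorem~\ref{thm:main}(b), failure requires $(d-1)\delta<\frac12\log d+\frac16$. This gives the upper bound.

For the lower bound we compare a discrete frailty, about which there is little to learn, with a continuous one. Let $s=1/\log(1/\delta)$. For $k=1,2$ and $y>0$, Poisson summation gives
\[
\Sigma_k(y):=s\sum_{n\in\mathbb Z}(ye^{ns})^k\exp(-ye^{ns})=\sum_{l\in\mathbb Z}\Gamma\Big(k+\frac{2\pi il}{s}\Big)y^{-2\pi il/s}.
\]
As $|\Gamma(k+ix)|\le Ke^{-|x|}$, this is $1+O(\delta^3)$ uniformly in $y$. Let $\psi_1$ have the frailty
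\[
P(M_1=e^{ns})=s\,e^{ns}\exp(-e^{ns})/\Sigma_1(1),\qquad n\in\mathbb Z .
\]
Its entropy is
\[
H(M_1)=-\log s+\log\Sigma_1(1)+\E(M_1-\log M_1)=\log\log(1/\delta)+O(1),
\]
because the expectation is a normalized Riemann sum of $(e^x-x)\exp(x-e^x)$. Moreover,
\[
-\psi_1'(t)=\frac{\Sigma_2(1+t)}{\Sigma_1(1)(1+t)^2}=\frac{1+O(\delta^3)}{(1+t)^2}.
\]
Integrating over $(t,\infty)$ and $(0,t)$ shows that $\psi_1$ and $1-\psi_1$ equal $1/(1+t)$ and $t/(1+t)$ up to factors $1+O(\delta^3)$. Hence $\lambda_1(u)=(1+O(\delta^3))\,u(1-u)$ uniformly in $u$.

Let $\beta=e^{-\delta-\delta^2}$ and $\psi_2(t)=1/(1+t^\beta)$. Its frailty is $\xi^{1/\beta}Z$, where $\xi$ is standard exponential and $Z$ is an independent positive $\beta$-stable variable. Here $\lambda_2(u)=\beta u(1-u)$. For small $\delta$ we get $\lambda_2\le\lambda_1$ and $\delta\le\Delta\le\delta+2\delta^2$. By \eqref{eq:lambdas}, $f(t)/t$ is nonincreasing, so $f$ is subadditive and the pair is PQD ordered.

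Now $J_d(\psi_1)\le H(M_1)$, while $J_d(\psi_2)\ge h(\beta^{-1}\log\xi)-h(\log\Gamma_d)\ge\kappa_d$ by \eqref{eq:J}. Lemma~\ref{lem:sandwich} and \eqref{eq:kappa} give
\[
I_d(\psi_2)-I_d(\psi_1)\le d(\delta+2\delta^2)-\tfrac12\log d+\log\log(1/\delta)+K .
\]
For any fixed $c\in(0,\frac12)$ and $d=\lfloor c\,\delta^{-1}\log(1/\delta)\rfloor$, the right side is negative when $\delta$ is small. \qed

\subsection{Proof for (b): A Two-Point Frailty}

Write $w\in\mathcal E$ as $w_+-w_-$, where $w_\pm\in\mathcal E$ have nonnegative coefficients. For $\beta>0$ and large $m$, put $\eta=me^{-\beta m}$ and $\psi(t)=\frac12(e^{-\eta t}+e^{-mt})$. Define
\begin{equation}\label{eq:family}
\psi_\theta=\psi\circ g_\theta,\qquad g_\theta=t+\varepsilon(1-\theta)w_-+\varepsilon\theta w_+,\qquad0\le\theta\le1 .
\end{equation}
Since $g_\theta\in L^*_\infty$, we have $\psi_\theta\in L_\infty$. The velocity is $\varepsilon w/g_\theta'$, so the family is regular and satisfies \eqref{eq:close}. Part (b) is the case $\beta=b/d$ of the next lemma.

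\begin{lemma}\label{lem:twopoint}
Suppose $d\ge2$ and $\A_dw(\beta d)\ne0$. If $m$ is large enough, and then $\varepsilon$ is small enough, $\partial_\theta I_d(\psi_\theta)$ has the sign of $\A_dw(\beta d)$ for all $\theta\in[0,1]$.
\end{lemma}

\begin{proof}
Fix $m$. For each $k$, $\psi_\theta^{(k)}/\psi^{(k)}=1+O(\varepsilon)$ uniformly in $t$ and $\theta$. So in Lemma~\ref{lem:deriv}, $G''$ is bounded and $|\Lambda(b)|/\varepsilon$ is at most a fixed polynomial times $e^{-\eta b}$. By dominated convergence, $\varepsilon^{-1}\partial_\theta I_d$ converges as $\varepsilon\to0$, uniformly in $\theta$, to
\[
D=\frac12\sum_{j=0}^{d-2}\int_0^\infty G''(b)\big(\eta^{j+1}e^{-\eta b}+m^{j+1}e^{-mb}\big)F_j(b)\,db ,
\]
where $G$ and $F_j$ are now formed from $\psi$ and $w$. The functions $F_j$ are continuous, of polynomial growth, and independent of $m$.

With $x=e^{-\beta dm-\eta b}$ and $y=e^{-mb}$ we have $p_d=\frac12m^d(x+y)$ and
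\[
G''=(m-\eta)^2\frac{xy}{(x+y)^2}.
\]
Thus $G''/(m-\eta)$ is the logistic density with center $\beta dm/(m-\eta)$ and scale $1/(m-\eta)$. As $m\to\infty$ it concentrates at $\beta d$, so the terms containing $e^{-\eta b}$ sum to $\frac12\eta m\,(F_0(\beta d)+o(1))$. For the other terms, since $d\ge2$,
\[
G''y\le m^2\min(x,y)\le m^2x^{3/4}y^{1/4}\le m^2e^{-3\beta m/2}e^{-mb/4}.
\]
They contribute $O(m^{d+1}e^{-3\beta m/2})=o(\eta m)$. Hence for large $m$, $D$ has the sign of $F_0(\beta d)=\A_dw(\beta d)$.
\end{proof}

\subsection{Proof for (c): Prescribing the Signs}

We construct a concave $w\in\mathcal E$ for which $\sigma_d=\A_dw(d)$ has the required sign for $2\le d\le N$. Put $\nu=-w''$. Integrating \eqref{eq:A1} by parts $d-2$ times gives
\[
\sigma_d=\frac d2\int_0^dt(2-t)\,\nu(t)\,dt+\sum_{i=0}^{d-4}c_{d,i}\,\nu^{(i)}(d),\qquad c_{d,d-4}=\frac{(-1)^dd^{\,d-1}}{(d-1)!},
\]
for certain constants $c_{d,i}$. The sum is empty for $d=2,3$.

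We first build $\nu$ from smooth nonnegative bumps. A bump inside $(0,2)$ makes every $\sigma_d$ positive. Add a large bump inside $(2,3)$ if $3\in S$, and inside $(3,4)$ otherwise. Now $\sigma_2$ and $\sigma_3$ have the required signs, and $\sigma_d<0$ for $d\ge4$. For each $d\in\{4,\dots,N\}\setminus S$ add
\[
\zeta^{-1/2}\chi_d\big((t-d)/\zeta\big),
\]
where $\chi_d\ge0$ is smooth, supported in $[-1,1]$, and has $(-1)^d\chi_d^{(d-4)}(0)>0$. As $\zeta\to0$, this bump sends $\sigma_d$ to $+\infty$ and changes every other $\sigma_k$ by $O(\zeta^{1/2})$. So all the signs are correct for small $\zeta$.

Write $\nu(t)=e^{-t}P(e^{-t})$, with $P\ge0$ smooth on $[0,1]$. Replace $P$ by a strictly positive polynomial, close enough in $C^N[0,1]$ that the signs persist. Then $\nu=-w''$ for some $w\in\mathcal E$, and $w''\le-ce^{-t}$ with $c>0$. Take the family \eqref{eq:family} with $\beta=1$. For small $\varepsilon$, \eqref{eq:close} shows that $w_\theta$ is concave. It vanishes at $0$, so it is subadditive, and the family is PQD increasing by \eqref{eq:dC}. Lemma~\ref{lem:twopoint}, applied to $d=2,\dots,N$, completes the proof. \qed

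\section{Examples}\label{sec:ex}

The following examples lie outside the scope of the SM order. To see this in the first two, note that the trivariate copula density tends to $\mu_3=\E M^3/(\E M)^3$ at $(1,1,1)$. Indicators of upper orthants are supermodular. Hence the SM order in any dimension $d\ge3$ requires $\mu_3(\psi_1)\le\mu_3(\psi_2)$.

\begin{itemize}
\item \textbf{Ali--Mikhail--Haq versus Clayton.} For $0<\theta<1$ let
\[
\psi_1(t)=\frac{1-\theta}{e^t-\theta},\qquad\psi_2(t)=(1+t)^{-1/\theta}.
\]
Then $f=\log(\theta+(1-\theta)(1+t)^{1/\theta})$ and $(1/f')'=\theta(1-(1+t)^{-1/\theta})\ge0$. So $f$ is concave and the pair is PQD ordered. It is not SM ordered for $d\ge3$, since
\[
\mu_3(\psi_1)=1+4\theta+\theta^2>1+3\theta+2\theta^2=\mu_3(\psi_2).
\]
For $\theta=\frac12$ we have $\tau_1=\frac23\log2-\frac13$ and $\tau_2=\frac15$, and Theorem~\ref{thm:main} gives $I_d(\psi_2)>I_d(\psi_1)$ for all $d\ge71$.

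\item \textbf{Shifted Poisson frailty.} Let $M_\theta=1+\mathrm{Poisson}(\theta)$ with $0.9\le\theta\le1$. Then
\[
\psi_\theta(t)=\exp\big(-t-\theta(1-e^{-t})\big),\qquad w_\theta(t)=\frac{1-e^{-t}}{1+\theta e^{-t}} .
\]
The velocity is strictly concave, so the family is PQD increasing, and differentiating \eqref{eq:tau} gives $d\tau/d\theta=4\int p_1^2\,(w_\theta-tw_\theta')\,dt>0$. Also $\mathrm{Hel}(M_\theta,M_{\theta'})\le|\sqrt\theta-\sqrt{\theta'}|$. By Corollary~\ref{cor:family}, $I_d$ is strictly increasing on the whole interval for all large $d$. Yet
\[
\frac{d\mu_3}{d\theta}=\frac{4-2\theta-3\theta^2}{(1+\theta)^4}<0,
\]
so no two members are SM ordered in any dimension $d\ge3$.

\item \textbf{A family that is not PQD increasing.} With $x=e^{-t}$, use \eqref{eq:family} with
\[
w=\tfrac1{20}(1-e^{-t})+\big(e^{-t}(1-e^{-t})^2\big)'=(1-x)\big(\tfrac1{20}-x+3x^2\big).
\]
For the second summand, $\Omega=e^{-t}((1-e^{-t})/t)^2$ is completely monotone, so its image under every $\A_d$ is nonnegative by \eqref{eq:A2}. For given $d$ and small $\varepsilon$, the $d$th derivative of the first summand dominates that of $r_\theta$. Hence Theorem~\ref{thm:fixed} applies. However, $w_\theta$ is bounded and is negative at $x=1/6$, so it is not subadditive.

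For the two endpoints, $f=g_0^{-1}\circ g_1$ satisfies $f-t=\varepsilon w+O(\varepsilon^2)$ and $f''=\varepsilon w''+O(\varepsilon^2e^{-t})$. The same reasoning gives $A=\A_2f\ge0$, although $f$ is not subadditive. Thus the hypothesis of Theorem~\ref{thm:main} is strictly weaker than the PQD order, and part (c) extends the earlier theorem even for $d=2$.
\end{itemize}

\section{Conclusion}\label{sec:concl}

For Archimedean copulas with completely monotone generators, an ordering of the bivariate margins orders the entropies in dimension two and in all sufficiently large dimensions. The threshold can be bounded using Kendall's tau alone. In the dimensions between, the entropies can move in either direction, and a single inequality on the velocity of a regular family restores monotonicity.

Our arguments use the frailty representation and say nothing about non-Archimedean copulas. Two further questions remain open. Theorem~\ref{thm:sharp}(c) prescribes the exceptional dimensions only up to $N$, and we do not know whether every finite subset of $\{3,4,\dots\}$ is the full exceptional set of some pair. We also do not know whether Theorem~\ref{thm:fixed} has a version for a single pair of generators, without a regular family joining them.

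\end{document}
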